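# The Exact Exponent of Variable Elimination on Plated Factor Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor variable elimination performs exact inference on a plated factor graph by treating all indices of a plate alike. Where it fails, one can unroll the plates and eliminate the copies in any order, at a cost whose exponent is given by the treewidth of the unrolled graph. We determine how much this freedom is worth. We extend tensor variable elimination to all plated factor graphs, still treating indices alike. We prove that with $m$ large plates, no elimination order improves on its exponent by more than a factor $2,\ 9/4,\ 8/3,\dots$ for $m=1,2,3,\dots$. This factor grows like $\sqrt{\pi m/2}$ and is optimal for every $m$. Moreover, for each fixed graph with plate sizes growing as rational multiples of $n$, the optimal exponent is $(\gamma+o(1))n^k$, with $k$ and $\gamma$ computable. The constants $\gamma$ that occur are exactly the positive real algebraic numbers.

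## 1 Introduction

Plated factor graphs (Obermeyer et al., 2019) describe a large factor graph by a small template and a list of plate sizes. Tensor variable elimination (TVE) works on the template and turns each elimination step into one batched tensor operation. Obermeyer et al. showed that TVE succeeds exactly when the treewidth of the unrolled graph stays bounded as the plates grow.

Many natural models, beginning with the restricted Boltzmann machine, have crossed plates and fail this test. For these, Obermeyer et al. suggest unrolling plates as a fallback and leave its study open. Unrolling gives up the batched form, but it allows different indices of a plate to be handled differently. It is not clear in advance how much that can save. Since width appears in the exponent of the running time, constant factors matter: halving the width takes the square root of the cost.

In this work we answer the question in two ways. First, we give a batched algorithm for every plated factor graph and find the largest factor by which any elimination order can improve on its exponent. This factor depends only on the number of plates, however many variables and factors the template has. Second, we show that the optimal exponent of each individual graph has a computable leading constant, and we characterize the constants that arise. None of the results uses a complexity-theoretic assumption.

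Both answers come from one observation. An order that breaks symmetry gains by moving gradually between two symmetric separators, converting one index at a time. For large plates, such a move is a path of product distributions, and its cost is the highest value of a multilinear polynomial along the path.

## 2 Related Work

The closest result is Lemma A.1 of Obermeyer et al. (2019). It says that if the unrolled treewidth is bounded over all plate sizes, then one plated junction tree attains that bound. Symmetry is thus free in the limit of large plates for graphs that TVE accepts. We treat all graphs and all sizes.

Leading constants of treewidth are known for particular symmetric families, such as rook's graphs (Lucena, 2007) and line graphs of complete graphs (Harvey & Wood, 2015). Harper (1999; 2003) studied vertex isoperimetry and bandwidth in Hamming graphs, and Chandran & Kavitha (2006) found the order of their treewidth. Our Lemma A.4, which serves here as a tool, is an analogue of Harper's inequality for paths of distributions. Its monotone rearrangement and its extremal sets come from Harper's work. The value $4/9$ appears in Balogh et al. (2008) as a conjectured lower bound on bandwidth.

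We use the havens of Seymour & Thomas (1993), and our Lemma A.1 adapts the proof of their duality theorem by Mazoit (2013). The use of two cliques to force a linear decomposition, as in Theorem 4, goes back to Arnborg et al. (1987).

Treewidth also governs algorithms other than elimination. Komarath et al. (2020) show that it determines the monotone circuit complexity of homomorphism polynomials. Lifted inference can avoid the treewidth cost when the copies of a factor share one table (Beame et al., 2015). In plated factor graphs they need not.

## 3 Model: Two Widths of a Plated Factor Graph

**Definition 1.** A *plated factor graph* $G$ is a factor graph with a nonempty set $V$ of variables, together with a set $B$ of $m\ge1$ plates. Each variable or factor $z$ lies in a set $P(z)\subseteq B$ of plates, and $P(v)\subseteq P(f)$ whenever factor $f$ involves variable $v$.

Given sizes $M:B\to\mathbb N$, an *index tuple* $x\in\prod_b\{1,\dots,M(b)\}$ selects a copy $z[x]$ of each $z$. Here $z[x]=z[y]$ iff $x$ and $y$ agree on $P(z)$. If $f$ involves $v$, then $f[x]$ involves $v[x]$.

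Two variables are *adjacent* if they share a factor, and $N(U)$ denotes the neighbors of $U$ outside $U$. The *unrolled graph* $G_M$ has the copies of variables as vertices, with edges $u[x]v[x]$ for adjacent $u,v$. We write
$$T(G,M)=\operatorname{treewidth}(G_M)+1 .$$
This is the least possible size of the largest bag in a tree decomposition. If all domains have size $D$, the largest table built by the best elimination order on $G_M$ has $D^{T(G,M)}$ entries.

For $I\subseteq B$ let
$$w_I(v)=\prod_{b\in P(v)\setminus I}M(b),$$
the number of copies of $v$ with given indices on $I$. Put $w=w_\emptyset$, and extend weights to sets by addition. For a connected set $U\subseteq V$ let $I(U)=\bigcap_{v\in U}P(v)$.

The copies of $U$ form one connected component for each choice of indices on $I(U)$. Indeed, edges between these copies preserve those indices, while $U[x]$ and $U[y]$ intersect if $x$ and $y$ differ only in one plate outside $I(U)$.

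**Definition 2.** Given an order on $V$, let $U_v$ be the connected component of $v$ among $v$ and its predecessors. The *cost* of $v$ is $w_{I(U_v)}(\{v\}\cup N(U_v))$. The *symmetric width* $S(G,M)$ is the minimum, over orders, of the largest cost.

**Example 3.1.** Let $X$ and $Y$ be adjacent variables in one plate of size $n$. Add $2n$ unplated variables adjacent to $X$, and $2n$ more adjacent to $Y$. Eliminating the unplated variables leaves two $n$-cliques joined by a matching. Removing all copies of $X$ at once then involves $2n$ variables. Removing them one at a time involves only $n+1$.

## 4 Inference: The Value of Breaking Symmetry

We first describe an algorithm with exponent $S$. We then compare $S$ with $T$, and finally determine the asymptotics of $T$.

### 4.1 An algorithm for all plated factor graphs

> **Algorithm 1** BatchedElimination
> **input** $G$, $M$, and an order on $V$.
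> **for** $v$ in order:
> &emsp;**for** each choice of indices on $I(U_v)$, in parallel:
> &emsp;&emsp;Let $C$ be the copies of $v$ with these indices.
> &emsp;&emsp;Replace the factors involving $C$ by their product, summed over $C$.
> **return** the product of the remaining scalars.

Each component of eliminated copies leaves behind one factor on its neighbors. Hence the parallel branches use disjoint sets of factors, and the number of variables in each product is at most the cost of $v$. Under the best order, the running time is $D^{S(G,M)}$ times a polynomial in the size of the unrolled factor graph. In particular $T\le S$. When TVE succeeds, every variable in these products has weight one under its order, and we recover its steps.

### 4.2 Complexity of batched elimination

With $0^0=1$, define
$$c_{d,j}=\binom dj\Bigl(\frac jd\Bigr)^j\Bigl(1-\frac jd\Bigr)^{d-j},\qquad c_d=c_{d,\lfloor d/2\rfloor}.$$
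Thus $c_2,c_3,c_4,c_5=\frac12,\frac49,\frac38,\frac{216}{625}$, and $c_d\sim\sqrt{2/(\pi d)}$.

**Theorem 1.** *For every plated factor graph $G$ with $m$ plates, and all sizes $M$,*
$$c_{m+1}\prod_{b\in B}\Bigl(1-\frac1{M(b)}\Bigr)^2\;S(G,M)\;\le\;T(G,M)\;\le\;S(G,M).$$

*Proof sketch* (full proof in Appendix A.1). If $S$ is large, duality assigns a preferred side to every light symmetric separator. A narrow tree decomposition yields a path of product distributions along which this side flips. An isoperimetric inequality in $m+1$ dimensions shows that some point of the path is expensive. ∎

The bound covers every fallback that unrolls some plates and then eliminates variables. Its constant cannot be improved.

**Theorem 2.** *For all $m,n\ge1$ there is a plated factor graph with $m$ plates of size $n$ for which*
$$T\le\Bigl(c_{m+1}+\frac{m+1}{n}\Bigr)S.$$
*With one further plate of size $n$, a single graph satisfies this inequality for all $n$.*

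*Proof.* See Appendix A.2. ∎

### 4.3 The optimal exponent of a fixed graph

Fix positive rationals $\mu_b$, and let $M_n(b)=\lceil\mu_bn\rceil$.

**Theorem 3.** *For every $G$ and $\mu$ there are an integer $k\ge0$ and a real algebraic number $\gamma>0$, both computable from $G$ and $\mu$, such that*
$$T(G,M_n)=(\gamma+o(1))\,n^k .$$

*Proof sketch* (full proof in Appendix A.3). After one index of each plate is set aside, the preferred sides that witness large treewidth are those that no cheap path of distributions can flip. It suffices to test paths that use two indices per plate. This is a finite problem in real algebraic geometry. ∎

The leading constant of $S$ is always rational. That of $T$ has no restriction beyond Theorem 3.

**Theorem 4.** *Every positive real algebraic number is the constant $\gamma$ of some $G$ and $\mu$. Pairwise factors suffice.*

*Proof.* See Appendix A.4. ∎

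**Example 4.1.** Apply the construction of Appendix A.4 to the polynomial $(1-p^3)+2(1-(1-p)^3)$. This gives a graph with eight variables, and all plates of size $n$, for which $T=(4\sqrt2-3+o(1))\,n^3$.

## 5 Conclusion

Batched elimination extends to every plated factor graph. With $m$ large plates, unrolling can divide its exponent by $1/c_{m+1}$ and by no more. For each fixed graph, the optimal exponent has a computable algebraic leading constant, although our procedure for finding it is not efficient. One gap remains. If the graph must stay fixed as its $m$ plates grow, Theorems 1 and 2 place the worst limiting ratio $S/T$ only between $1/c_m$ and $1/c_{m+1}$.

## A Proofs

### A.1 Proof of Theorem 1

We give three definitions, prove four lemmas, and then combine them.

**Definition 3.** The *marked graph* $H$ of $G$ has a variable $(v,J)$, lying in the plates $J$, for each $v\in V$ and $J\subseteq P(v)$. For $I\subseteq B$ put $\iota_I(v)=(v,P(v)\setminus I)$. The edges of $H$ are $\iota_I(u)\iota_I(v)$, for all $I$ and all adjacent $u,v$.

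Mark any one index in each plate of $G_{M+1}$. The copies of $v$ that are unmarked exactly on $J$ then correspond to the copies of $(v,J)$, so $G_{M+1}\cong H_M$. We weight $H$ using the sizes $M$, so that $w(\iota_I(v))=w_I(v)$. A connected set $U$ in $H$ is *thin* if $I(U)\neq\emptyset$.

**Definition 4.** Two vertex sets *touch* if they intersect or are joined by an edge. A *$W$-haven* assigns to each set $X$ with $w(X)\le W$ a component $\beta(X)$ of $H-X$, so that any two assigned components touch. It is *thick* if none of them is thin.

A *partial decomposition of width $W$* is a vertex set $\Phi$ together with a tree decomposition of $H-\Phi$ whose bags weigh at most $W$. The components of $\Phi$ are called *flaps*, and we require the neighborhood of each flap to lie in one bag.

Touching implies that $\beta(X')\subseteq\beta(X)$ whenever $X\subseteq X'$.

**Lemma A.1.** *$H$ has a thick $W$-haven, or a partial decomposition of width $W$ whose flaps are all thin.*

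*Proof.* Suppose the second alternative fails, and consider the flaps of all partial decompositions of width $W$. Those that are not thin form a family that is upward closed among flaps and contains a flap of every partial decomposition. Let $\mathcal B$ be a minimal subfamily with these two properties. Using $X$ as the only bag shows that $\mathcal B$ contains a component $\beta(X)$ of $H-X$. It remains to show that the members of $\mathcal B$ touch.

Otherwise choose non-touching $A_1,A_2\in\mathcal B$, each minimal in $\mathcal B$ under inclusion. By minimality of $\mathcal B$, some partial decomposition $\mathcal T_i$ has $A_i$ as its only flap in $\mathcal B$. Partition the vertices into $R_1\supseteq A_1$, $Z$, and $R_2\supseteq A_2$, with no edge between $R_1$ and $R_2$, and with $w(Z)$ least. Then $w(Z)\le w(N(A_1))\le W$.

Extend $\mathcal T_1$ to a tree decomposition of $H$ by attaching a leaf with bag $A\cup N(A)$ for each flap $A$. Root it at the leaf of $A_1$. For any other node $t$, with bag $X_t$, let $C_t$ be the vertices that occur only strictly below $t$. Replace $X_t$ by $(X_t\setminus R_1)\cup(Z\cap C_t)$, and replace the root bag by $Z$. This gives a tree decomposition of $H-R_1$.

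No non-root bag has become heavier. Indeed, $R_1\setminus(X_t\cup C_t)$ contains $A_1$, and its neighbors lie in $(Z\setminus C_t)\cup(X_t\cap R_1)$. The choice of $Z$ therefore gives $w(Z\cap C_t)\le w(X_t\cap R_1)$.

Now delete the leaves of the flaps $A\ne A_1$, making the components of $A\cap R_2$ flaps. Treat $\mathcal T_2$ in the same way, and identify the two roots. In the resulting partial decomposition of $H$, every flap lies inside a flap that is not in $\mathcal B$. By upward closure, none of its flaps is in $\mathcal B$, a contradiction. ∎

For a graph without plates, this is the theorem of Seymour and Thomas: if every tree decomposition has a bag of size greater than $W$, there is a $W$-haven.

**Lemma A.2.** *If $H$ has a partial decomposition of width $W$ whose flaps are all thin, then $S(G,M)\le W\bigl(1+\sum_b1/M(b)\bigr)$.*

*Proof.* Let $X_t$ denote the bags, and put $\varepsilon(I)=\sum_{b\in I}1/M(b)$. Call a connected set $U\subseteq V$, with $I=I(U)$, *anchored* at node $t$ if
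$$Q=\{u\in N(U):\iota_I(u)\notin X_t\}\quad\text{satisfies}\quad w_I(Q)\le W\varepsilon(I).$$
The components of $G$ are anchored. We show, by downward induction on $|I|$, that an anchored set $U$ can be eliminated before its neighbors with all costs at most $W(1+\varepsilon(B))$.

Let $U_0=\{u\in U:\iota_I(u)\in\Phi\}$, and let $U'$ be a component of $U_0$. Then $\iota_I(U')$ lies in a thin flap $A$, so $I'=I(U')$ strictly contains $I$. Choose a node $s$ with $N(A)\subseteq X_s$.

Each $u\in N(U')\setminus Q$ has $\iota_I(u)\notin\Phi$, and hence $\iota_I(u)\in X_s$. For such a $u$, either $\iota_{I'}(u)=\iota_I(u)$, or $u$ lies in a plate of $I'\setminus I$ and so $w_{I'}(u)\le w_I(u)\,\varepsilon(I'\setminus I)$. Thus the neighbors $u$ of $U'$ with $\iota_{I'}(u)\notin X_s$ have total $w_{I'}$-weight at most
$$W\varepsilon(I)+W\varepsilon(I'\setminus I)=W\varepsilon(I').$$
So $U'$ is anchored at $s$. Eliminate all these components first, by induction.

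Next root the tree at $t$. For $v\in U\setminus U_0$, let $s(v)$ be the highest node whose bag contains $\iota_I(v)$. Eliminate these variables in order of nonincreasing depth of $s(v)$.

If two variables with images outside $\Phi$ are adjacent, directly or through a component of $U_0$, then their images share a bag. Following paths from $v$, we see that the images of $U_v\setminus U_0$ occur only in the subtree at $s(v)$. The image of any $u\in N(U_v)\setminus Q$ also occurs in that subtree. Its highest node is not strictly below $s(v)$, since $u$ is eliminated later or has its image in the root bag. Hence $\iota_I(u)\in X_{s(v)}$. As $I(U_v)\supseteq I$, the cost of $v$ is at most $W+w_I(Q)$. ∎

**Definition 5.** A *cut* of a graph labels its vertices by $-1,0,1$, with no edge between $-1$ and $1$. A *sweep* from $x$ to $y$, in a product of finite sets, is a continuous path of product distributions from the point mass at $x$ to the point mass at $y$.

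Let $\lambda$ be a cut of an unrolling of $H$. Each index tuple $x$ gives a cut $v\mapsto\lambda(v[x])$ of $H$, whose zero set we call $Z_x$. The *height* of a sweep is the largest value of $\mathbb E\,w(Z_x)$ along it. Given a $W$-haven $\beta$ and a tuple $x$ with $w(Z_x)\le W$, let $\sigma(x)\in\{-1,1\}$ be the label of $\beta(Z_x)$ in this cut of $H$.

We will use one elementary move repeatedly. An expectation under a product distribution is linear in each marginal. We may therefore shift the mass of each coordinate in turn onto its cheapest value in the support. This *descent* reaches a point mass without ever increasing the expectation.

**Lemma A.3.** *Let $\beta$ be a $W$-haven of $H$, with $W\ge T(H,M)$. Then some cut of $H_M$ has a sweep of height at most $T(H,M)$ whose endpoints satisfy $\sigma(x)\ne\sigma(y)$.*

*Proof.* Take an optimal tree decomposition of $H_M$, with bags $X_t$. Put $X_t(x)=\{v:v[x]\in X_t\}$. For uniform $x$ we have $\mathbb E\,w(X_t(x))=|X_t|$. Descend from the uniform distribution to a tuple $x_t$.

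The copies at $x_t$ of $\beta(X_t(x_t))$ form a connected set that avoids $X_t$. They therefore lie in one branch of the tree at $t$, and we let $t$ point into that branch. Since the tree is finite, some adjacent nodes $s,t$ point at each other.

Let $\lambda$ be $0$ on $X_s\cap X_t$, and $-1$ and $1$ on the rest of the two sides of the edge $st$. Then $Z_x\subseteq X_s(x)\cap X_t(x)$ for every $x$. The two descents thus join into a sweep from $x_s$ to $x_t$ of the required height. Finally, $\beta(Z_{x_t})\supseteq\beta(X_t(x_t))$, and likewise for $s$, so $\sigma(x_s)\neq\sigma(x_t)$. ∎

**Lemma A.4.** *Let $\Lambda$ map a product of $d$ finite sets to $\{-1,0,1\}$. Suppose that points differing in one coordinate never have opposite signs. Then on every sweep from a point labeled $-1$ to a point labeled $1$, we have $\Pr[\Lambda=0]\ge c_d$ at some time.*

*Proof.* We first record a fact about the constants. With $g(j)=j^j/j!$ we have $c_{d,j}=g(j)g(d-j)/g(d)$, and $g(j+1)/g(j)$ is increasing. Hence $c_{d,j}\ge c_d$, and $c_d$ is nonincreasing in $d$. Put $c_0=1$.

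*Reformulation.* A *$d$-cut* is a function $[0,1)^d\to\{-1,0,1\}$ that is constant on the cells of some finite grid and obeys the hypothesis of the lemma. Its *cost* is the volume of its zero set. Paths of cuts are continuous in $L^1$. Representing probabilities by lengths of intervals, we see that it suffices to prove:

$(*_d)$ No path of $d$-cuts of cost below $c_d$ joins the constants $-1$ and $1$.

By descent, every cut of cost below $1$ is joined to one of these constants without increasing its cost. So $(*_d)$ assigns a unique *sign* to each cut of cost below $c_d$, and the cut takes that value somewhere. The sign is locally constant, because two nearby cuts can be joined by gradually zeroing the small set where they differ. It is also unaffected by adding or dropping a coordinate on which the cut does not depend.

The statement $(*_0)$ is trivial. Assume $(*_e)$ for all $e<d$. Call two $e$-cuts *compatible* if they are never opposite at the same point. We will prove:

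$(\dagger)$ For $e<d$, compatible $e$-cuts of cost below $c_d$ have the same sign.

This implies $(*_d)$. A $d$-cut of cost below $c_d$ has slices of cost below $c_d$ in its last coordinate. They are pairwise compatible, so they have a common sign. Any nearby $d$-cut has a slice close to one of them, so this common sign is locally constant. It differs on the two constants.

Suppose $(\dagger)$ fails. Call a counterexample $(\lambda,\lambda')$, with signs $-1$ and $1$, a *bad pair*. Call the larger of its two costs its *value*.

*Step 1: a minimal bad pair.* Sort the values along every line in one coordinate direction. This operation preserves cost, is $L^1$-continuous, and fixes constants. It preserves pointwise inequalities between lines and does not increase their sup-distance. Hence it preserves cuts, signs and compatibility. After sorting in all directions, both cuts are monotone.

The two costs are linear in the widths of the grid intervals of any one coordinate. Minimize one cost subject to not increasing the other. This linear program has an optimum with at most two nonzero widths, and we move to it linearly. Thus, without increasing its value, we may represent a bad pair by two monotone functions on $\{0,1\}^e$ and a vector $p\in[0,1]^e$. Here $p_i$ is the width of the upper interval in coordinate $i$.

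There are finitely many such functions, and signs are locally constant. By compactness, a bad pair of least value exists. Among those, take one with $e$ least. Then $e\ge1$ and $0<p_i<1$ for all $i$.

*Step 2: symmetry.* If $e\ge2$, consider any two coordinates, say $1$ and $2$. They divide the unit square into rectangles $E_{00},E_{01},E_{10},E_{11}$. Each rectangle carries a section of $\lambda$ and a section of $\lambda'$.

For either cut, only the sections on $E_{00}$ and $E_{11}$ can be opposite at a point. Indeed, if $\lambda_{01}(z)=-1$ and $\lambda_{10}(z)=1$, then monotonicity gives $\lambda_{00}(z)=-1$, which violates the cut condition. We may therefore replace the rectangles by any partition into four finite unions of rectangles in which $E_{00}$ and $E_{11}$ share no row or column. The result is still a compatible pair of cuts. Its two costs are linear in the vector $a=(a_{00},a_{01},a_{10},a_{11})$ of areas.

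Put $\rho(a)=\sqrt{a_{00}}+\sqrt{a_{11}}$. Every $a$ in the simplex with $\rho(a)\le1$ can be realized, continuously in $a$: take squares in opposite corners for $E_{00}$ and $E_{11}$, and divide the rest by a vertical line.

By Cauchy–Schwarz, the initial vector $a^*$ has $\rho(a^*)\le1$, with equality only if $p_1=p_2$. The initial partition can be deformed into the realization of $a^*$ at constant areas. To do so, interpolate the sides of the two corner rectangles geometrically until they are squares, which is allowed by Hölder's inequality. The remainder can be shared freely between $E_{01}$ and $E_{10}$.

Call $a$ *reachable* if it is joined to $a^*$ by a path in $\{\rho\le1\}$ on which both costs are constant. Reachable vectors give bad pairs of least value. We make two observations.

1. *No reachable $a$ has $a_{00}a_{11}=0$.* Otherwise the partition is unconstrained and can be deformed into vertical strips. This removes a coordinate, contrary to the choice of $e$.
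2. *No reachable $a$ has $\rho(a)<1$.* Otherwise choose such an $a$ in a face of the simplex of least dimension. By observation 1 and $\rho(a)<1$, this face has dimension at least two. The linear map from its directions to the two costs is not onto, or we could lower both costs. So the map has a nonzero kernel. As $\rho$ is concave, it is nonincreasing in one direction along a kernel line through $a$. Following that direction leads to a smaller face, a contradiction.

Hence $\rho(a^*)=1$, and $p_1=p_2$. The point $a^*$ is interior to the three-dimensional simplex, so some direction $z\neq0$ preserves both costs. If $(z_{00},z_{11})\ne0$, then $\rho$ is strictly concave along $z$, contradicting observation 2. So $z$ is a multiple of $(0,1,-1,0)$.

We may therefore give the whole area of $E_{10}$ to $E_{01}$, or the reverse. This composes both cuts with a comparator that sorts the two coordinates. The result is again a minimal monotone bad pair with the same $p$. Composing successively with the comparators of a sorting network, last to first, makes both cuts depend only on the number $|x|$ of ones. All the $p_i$ have a common value, which we now call $p$.

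*Step 3: the symmetric case.* Let $\lambda=-1$ exactly when $|x|<j$, and let $\lambda'=1$ exactly when $|x|>l$. The signs give $j\ge1$ and $l\le e-1$, and compatibility gives $l\ge j-1$. The cuts vanish on levels $j$ and $l$ respectively. Gradually filling in their other zeros, we may assume
$$\lambda=\operatorname{sgn}(|x|-j),\qquad\lambda'=\operatorname{sgn}(|x|-l).$$
The costs are then $\pi_j(p)$ and $\pi_l(p)$, where $\pi_i(p)=\binom ei p^i(1-p)^{e-i}$. The function $\pi_i$ increases up to $i/e$ and decreases afterwards.

If $p\ge j/e$, then raising $p$ to $1$ joins $\lambda$ to the constant $1$ without increasing its cost. Thus $p<j/e$, and similarly $p>l/e$. It follows that $l=j-1$.

On $[(j-1)/e,\,j/e]$, the function $\pi_j$ increases and $\pi_{j-1}$ decreases. At $p=j/(e+1)$ both equal $c_{e+1,j}$. The value of the pair is therefore at least $c_{e+1,j}\ge c_d$, a contradiction. ∎

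*Proof of Theorem 1.* The upper bound was shown in Section 4.1. The lower bound is trivial if some plate has size one, so write the sizes as $M+1$. Let $T=T(G,M+1)=T(H,M)$, and take any $W>T/c_{m+1}$.

Suppose $H$ has a thick $W$-haven $\beta$. Take the cut and the sweep of Lemma A.3, and put $f(x)=w(Z_x)/W$.

If $x,y$ differ only in plate $b$ and $f(x)+f(y)\le1$, then $\sigma(x)=\sigma(y)$. Indeed, $\beta(Z_x\cup Z_y)$ lies in both $\beta(Z_x)$ and $\beta(Z_y)$. Since it is not thin, it contains a variable $v$ outside plate $b$, and $v[x]=v[y]$.

Introduce one more coordinate $\theta\in[0,1]$, and set
$$\Lambda(x,\theta)=\begin{cases}1&\text{if } f(x)<\theta\text{ and }\sigma(x)=1,\\-1&\text{if } f(x)<1-\theta\text{ and }\sigma(x)=-1,\\0&\text{otherwise.}\end{cases}$$
Group the values of $\theta$ into finitely many intervals on which $\Lambda$ is constant. By the previous paragraph, $\Lambda$ satisfies the hypothesis of Lemma A.4 with $d=m+1$.

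With $\theta$ uniform, $\Pr[\Lambda=0]\le\mathbb Ef\le T/W<c_{m+1}$ along the sweep. At each endpoint $x$, move the mass of $\theta$ to an interval where $\Lambda=\sigma(x)$. This does not raise $\Pr[\Lambda=0]$, and the extended sweep contradicts Lemma A.4.

Lemmas A.1 and A.2 now give $S(G,M)\le W\prod_b(1+1/M(b))$. Increasing every size by one multiplies each weight by at most $\prod_b(1+1/M(b))$. Letting $W$ decrease to $T/c_{m+1}$, we obtain
$$S(G,M+1)\le\frac{T}{c_{m+1}}\prod_b\Bigl(1-\frac1{M(b)+1}\Bigr)^{-2}.\qquad∎$$

### A.2 Proof of Theorem 2

Let $d=m+1$ and $j=\lfloor d/2\rfloor$. Take $d$ pairwise adjacent *main* variables, each lying in all $m$ plates. Give $j$ of them *level* $j-1$, and give the other $d-j$ level $j$. For each level and each plate $b$, add a class of $dn$ *connector* variables. These lie in the plates $B\setminus\{b\}$ and are adjacent to the main variables of that level.

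*The symmetric width is at least $dn^m$.* Given an order, take the first $v$ such that $U_v$ contains a main variable and $I(U_v)=\emptyset$. Such a $v$ exists, since the last variable qualifies.

The main variables weigh $dn^m$ in total, and so does each class of connectors. Suppose the cost of $v$ is smaller than this. Then $\{v\}\cup N(U_v)$ misses a main variable $u$, and also one connector from each of the $m$ classes adjacent to $u$. As the main variables form a clique, $u$ and these connectors all lie in one component of $U_v\setminus\{v\}$. That component has no common plate, and it equals $U_{v'}$ for an earlier $v'$. This contradicts the choice of $v$.

*A narrow decomposition.* Let $\tau_i(x)$ be the $i$th smallest coordinate of $x$, with $\tau_0=1$ and $\tau_{m+1}=n$. Use a path of bags $t=1,\dots,n$. For a main variable $v$ of level $i$, put $v[x]$ in the bags with $\tau_i(x)\le t\le\tau_{i+1}(x)$.

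All main copies at $x$ share the bag $\tau_j(x)$. If $x$ and $y$ differ in one coordinate, then $\tau_i(x)\le\tau_{i+1}(y)$. So the intervals of the neighbors of a connector copy meet pairwise, and hence have a common point. We attach each connector copy in a leaf at such a point.

At most $mn^{m-1}$ tuples have a coordinate equal to $t$. Any other tuple contributes its level-$i$ copies to bag $t$ only if exactly $i$ of its coordinates are at most $t$. Put $p=t/n$ and $a=j/d$. Then bag $t$ has size at most $dn^m(\psi(p)+m/n)$, where
$$\begin{aligned}\psi(p)&=a\tbinom m{j-1}p^{j-1}(1-p)^{d-j}+(1-a)\tbinom mjp^j(1-p)^{d-j-1}\\&=\tbinom djp^{j-1}(1-p)^{d-j-1}\bigl(a^2(1-p)+(1-a)^2p\bigr).\end{aligned}$$
This function is log-concave, and its derivative vanishes at $p=a$. Thus $\psi\le\psi(a)=c_d$, and
$$T\le dn^m(c_d+m/n)+1\le\bigl(c_d+(m+1)/n\bigr)S .$$

For the last claim, replace each class by $d$ variables that also lie in a new plate of size $n$. The unrolled graph and the argument for $S$ are unchanged. ∎

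### A.3 Proof of Theorem 3

We keep the marked graph $H$, and allow the sizes $M$ that define its weights to be positive reals.

**Definition 6.** A $W$-haven of $H$ is *stable* if $\sigma(x)=\sigma(y)$ whenever $x$ and $y$ are joined by a sweep of height at most $W$. This must hold for every cut of every unrolling $H_K$, with heights always measured by the weights from $M$. Let $\omega(M)$ be the supremum of the $W\ge0$ for which a stable $W$-haven exists.

**Lemma A.5.** *To test stability, it suffices to use the unrolling $H_2$ in which every plate has size two.*

*Proof.* Consider a sweep of height at most $W$ for a cut of $H_K$. The product distributions with $\mathbb E\,w(Z_x)\le W$ form a semialgebraic set. We may therefore take the sweep to be semialgebraic.

Fix a plate $b$. At each time, replace its marginal by the point mass at an index that minimizes the expectation. Time splits into finitely many intervals, on each of which one index is a minimizer. Between intervals, pause the other marginals and transfer the mass linearly from the old index to the new one. Do the same at the two ends. The height is still at most $W$.

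Repeat this for each plate. Treating a later plate only inserts pauses into the earlier marginals. We obtain a sweep made of finitely many pieces, each using at most two indices per plate.

At each junction of two pieces, descend to a tuple in the current support. This tuple is available to both pieces. The endpoints are thus linked by a chain of sweeps of height at most $W$, each for a restriction of the cut to a copy of $H_2$. ∎

**Lemma A.6.** *For integer sizes $M$, and $\kappa=\prod_b(1+2/M(b))^2$,*
$$\omega(M)\le T(G,M+1)\le\kappa\,\omega(M).$$

*Proof.* The first inequality follows from Lemma A.3. For the second, let $\kappa W<T(G,M+1)$. We construct a stable $W$-haven of $H$.

*The haven.* By the Seymour–Thomas theorem, $G_{M+1}$ has a $\kappa W$-haven $\eta$ for unit weights. The *slice* $(b,i)$ is the set of copies that have index $i$ in plate $b$. Different slices of one plate do not touch. Hence, in each plate, at most one slice contains a value of $\eta$. Mark its index, or an arbitrary index if there is no such slice. After identifying $G_{M+1}$ with $H_M$, no value of $\eta$ lies within a slice of $H_M$.

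For $w(X)\le W$, let $\hat X$ be the set of all copies of $X$, which has size $w(X)$. The set $\eta(\hat X)$ consists of copies from one component of $H-X$, which we call $\beta(X)$. These components touch, so $\beta$ is a $W$-haven.

*Changing one index.* Fix a cut $\lambda$ of $H_2$. Write $\varphi(p)=\mathbb E\,w(Z_x)$ when index $1$ of plate $b$ has probability $p_b$. For integers $0\le r_b\le M(b)$, send the first $r_b$ indices of plate $b$ to $1$ and the others to $2$. This pulls $\lambda$ back to a cut $\lambda^r$ of $H_M$ with exactly $\varphi(r/M)$ zeros. When this number is at most $\kappa W$, let $\hat\sigma(r)$ be the label of the component that $\eta$ assigns to the zero set. When $r/M$ describes a point mass, this agrees with $\sigma$.

Suppose $r$ and $r'$ differ by one in coordinate $b$ only. Their cuts differ in just one slice, where they have $z$ and $z'$ zeros. In either cut, every slice of plate $b$ has $z$ or $z'$ zeros. The union of the two zero sets therefore has size at most
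$$\max\{\varphi(r/M),\varphi(r'/M)\}+\min\{z,z'\}\le\Bigl(1+\frac1{M(b)}\Bigr)\max\{\varphi(r/M),\varphi(r'/M)\}.$$
If this is at most $\kappa W$, then $\eta$ assigns the union a component. That component lies in both previously assigned components and has a vertex outside the slice. Hence $\hat\sigma(r)=\hat\sigma(r')$.

*Following a sweep.* Put $\delta_b=2/M(b)$. Let $Q(p)$ be the set of $r$ such that, for all $b$,
$$p_b-\delta_b(1-p_b)\le r_b/M(b)\le p_b+\delta_bp_b .$$
These intervals have length $2/M(b)$ and meet $[0,1]$. So $Q(p)$ is a nonempty box of integer points, and $Q(p)$ meets $Q(p')$ whenever $p'$ is close enough to $p$. If $p$ describes a point mass, then $Q(p)$ consists of the corresponding $r$.

Passing from $p$ to $r/M$, for $r\in Q(p)$, multiplies each of $p_b$ and $1-p_b$ by at most $1+\delta_b$. Hence $\varphi(r/M)\le\sqrt\kappa\,\varphi(p)$. If $\varphi(p)\le W$, the previous step shows that $\hat\sigma$ is constant on $Q(p)$. It is therefore constant along any sweep of height at most $W$. By Lemma A.5, $\beta$ is stable. ∎

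*Proof of Theorem 3.* We use three standard facts of real algebraic geometry (Basu et al., 2006):

- Quantifiers over the reals can be eliminated effectively.
- A family of semialgebraic sets has a computable cylindrical decomposition into finitely many cells with connected fibers.
- A semialgebraic function of one variable is eventually monotone.

There are finitely many cuts of $H_2$. For each of them, decompose the set of $(M,W,p)$ with $p\in[0,1]^B$ and $\varphi(p)\le W$ cylindrically over $(M,W)$. Two tuples are joined by a sweep of height at most $W$ iff they are linked by a chain of cell fibers in which, at each step, one fiber meets the closure of the other. This is a first-order condition on $(M,W)$. There are also finitely many candidates for $\beta$. By Lemma A.5, $\omega$ is therefore semialgebraic, with a computable defining formula over $\mathbb Q$.

As a function of the weights, $\omega$ is nondecreasing and homogeneous of degree one. Lemma A.6 thus gives
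$$T(G,M_n)=(1+O(1/n))\,\omega(\mu n).$$
By Definition 2, $S(G,M_n)=\Theta(n^k)$ for a computable integer $k\ge0$. By Theorem 1, $\omega(\mu n)/n^k$ eventually stays between two positive constants. This ratio is eventually monotone, so it has a limit $\gamma>0$. The limit is defined by a first-order formula over $\mathbb Q$, and is therefore algebraic and computable. ∎

### A.4 Proof of Theorem 4

Call a polynomial *admissible* if it has the form
$$\varphi(p)=\sum_{j=1}^k\Bigl[\alpha_j(1-p^j)+\alpha_j'\bigl(1-(1-p)^j\bigr)\Bigr]$$
with nonnegative rational $\alpha_j,\alpha'_j$. The theorem follows from the next two lemmas.

**Lemma A.7.** *For each nonzero admissible $\varphi$ there are $G$ and $\mu$, with pairwise factors, such that $T(G,M_n)\sim n^k\max_{[0,1]}\varphi$.*

*Proof.* Choose an integer $L\ge1$ such that all $L\alpha_j/\binom kj$ and $L\alpha'_j/\binom kj$ are integers. For each $A\subseteq\{1,\dots,k\}$ of size $j\ge1$, create $L\alpha_j/\binom kj$ *left* variables and $L\alpha'_j/\binom kj$ *right* variables of *type* $A$. All of them lie in the plates $1,\dots,k$.

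Add $2k+1$ auxiliary plates, and $k+2$ *hub* variables lying in all of those. One hub is adjacent to all left variables, and one to all right variables. For each $b\le k$, one hub also lies in plate $b$ and is adjacent to the variables whose type contains $b$. Give plate $1$ size $\lceil n/L\rceil$ and all other plates size $n$. Put $\nu=\prod_{b\le k}M(b)$, so that $L\nu\sim n^k$.

Let $\Gamma$ be the graph on the left and right copies in which two copies are adjacent if they have a common hub neighbor. The left copies form a clique, as do the right copies. A left copy $u[x]$ and a right copy $v[y]$ are adjacent iff $x_b=y_b$ for some $b$ in both types.

Each edge of $\Gamma$ is witnessed by at least $n^{2k+1}$ hub copies, and there are $O(n^{2k})$ edges. So $\Gamma$ is a minor of $G_M$ for large $n$. Conversely, the neighborhood of a hub copy is a clique of $\Gamma$, so hub copies can be attached in leaves. The two treewidths thus differ by at most one.

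*Upper bound.* For $t\in[0,1]$, form a bag containing

- the left copies $u[x]$ with $\max_{b\in A}x_b/M(b)\ge t$, and
- the right copies $v[y]$ with $\min_{b\in A}y_b/M(b)\le t$,

where $A$ is the type of the variable. The finitely many distinct bags form a path decomposition of $\Gamma$. The bag at $t$ has size $(\varphi(t)+o(1))L\nu$, uniformly in $t$.

*Lower bound.* Take any tree decomposition of $\Gamma$, subdivided so that adjacent bags differ by at most one vertex. Follow the path from a bag containing all left copies to a bag containing all right copies. At each node of this path, the left copies missing from the bag and the right copies missing from it lie in different branches. There is therefore no edge between them.

At such a node, let $p_b$ be the fraction of indices of plate $b$ used by missing left copies whose type contains $b$. A left variable of type $A$ has at most $\nu\prod_{b\in A}p_b$ missing copies, and a right one has at most $\nu\prod_{b\in A}(1-p_b)$. Let $\bar p$ be the mean of $p_1,\dots,p_k$. By Maclaurin's inequality, the numbers of missing left and right copies are at most
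$$L\nu\sum_j\alpha_j\bar p^{\,j}\qquad\text{and}\qquad L\nu\sum_j\alpha'_j(1-\bar p)^j .$$

Fix $\xi\in[0,1]$, and take the last node with $\bar p\le\xi$. One exists, since $\bar p=0$ at the first node. Either this node ends the path, so that no right copy is missing, or the next node has $\bar p>\xi$. In both cases its bag has at least $L\nu\,\varphi(\xi)-1$ vertices. ∎

**Lemma A.8.** *Every real algebraic $\gamma>0$ is the maximum on $[0,1]$ of an admissible polynomial.*

*Proof.* If $\gamma$ is rational, take $\alpha_1=\alpha_1'=\gamma$. Suppose it is irrational.

No two other conjugates of $\gamma$, equal or not, have sum $2\gamma$. To see this, apply a Galois automorphism that takes $\gamma$ to a conjugate of largest modulus, and use the strict convexity of the disc. Hence, for a large integer $q$, the number $\xi=q\gamma-\lfloor q\gamma\rfloor\in(0,1)$ satisfies
$$|\xi_i+\xi_l|>4\quad\text{for all conjugates }\xi_i,\xi_l\ne\xi.\tag{1}$$
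In particular, $|\xi_i|>2$ for all of these conjugates.

Let $f$ be the minimal polynomial of $\xi$. Since $\gamma\in\mathbb Q(\xi)$ and $f'(\xi)\neq0$, some $\tau\in\mathbb Q[p]$ has $\tau(\xi)=\gamma$ and $\tau'(\xi)=0$. We claim that, in $\mathbb R[p]/(f^2)$, the class of $\tau$ lies in the convex cone generated by the polynomials $1-p^j$ and $1-(1-p)^j$ for $j\ge1$.

If not, some nonzero linear functional $\ell$ is nonnegative on these generators and has $\ell(\tau)\le0$. By Hermite interpolation,
$$\ell(h)=\sum_i\bigl(a_ih(\xi_i)+a_i'h'(\xi_i)\bigr),$$
where the sum is over all conjugates and the coefficients are complex. Say that $\xi_i$ *occurs* if $(a_i,a_i')\ne0$.

Suppose a conjugate other than $\xi$ occurs. The series $\sum_j\ell(1-p^j)z^j$ is a rational function with nonnegative coefficients. Its poles are the reciprocals of the occurring conjugates, and possibly $1$. Pringsheim's theorem states that a power series with nonnegative coefficients and finite positive radius of convergence $R$ is singular at $z=R$. Hence some occurring conjugate $\xi_i\neq\xi$ of largest modulus is real and positive.

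The same argument for $1-(1-p)^j$ gives an occurring $\xi_l\ne\xi$ such that $1-\xi_l$ is real, positive, and of largest modulus. Then $\xi_i\ge-\xi_l$ and $1-\xi_l\ge\xi_i-1$. So $0\le\xi_i+\xi_l\le2$, contradicting (1).

Thus $\ell(h)=ah(\xi)+a'h'(\xi)$. Both $p$ and $1-p$ are generators, so $a=\ell(p)+\ell(1-p)\ge0$. If $a=0$, then $a'=\ell(p)=0$, which is impossible as $\ell\neq0$. Therefore $\ell(\tau)=a\gamma>0$, a contradiction. This proves the claim.

A rational linear system with a nonnegative real solution has a nonnegative rational solution. So some admissible $\varphi$ is congruent to $\tau$ modulo $f^2$. It is concave on $[0,1]$, with $\varphi'(\xi)=0$ and $\varphi(\xi)=\gamma$. Its maximum is therefore $\gamma$. ∎
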